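# On the worst case convergence rate of the Dirichlet–Neumann iteration on meshes of high aspect ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a fluid mesh of aspect ratio $r$ can slow down the Dirichlet–Neumann iteration for two coupled heat equations on unit squares or cubes. The structure uses linear finite elements on a quasi-uniform mesh of width $h$. The fluid uses conservative vertex-centered finite volumes on any matching simplicial mesh with cells of diameter at most $h$, without a maximum angle condition. We consider large $r$ and implicit Euler steps whose diffusion lengths are at least $\min\{1,rh\}$. Up to absolute constants, the worst rate is then the semidiscrete rate plus $G$ times the quotient of the conductivities. In 2D, $G=r$. In 3D no linear bound holds: $G=r^2$ in general, and $G=\min\{r^{4/3},r/h\}$ if the number of cells at an interface node is bounded by a fixed, sufficiently large constant. Explicit meshes attain all these orders.

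*Keywords:* Conjugate Heat Transfer, Dirichlet–Neumann Iteration, Aspect Ratio, Discrete Extension Theorem, Lower Bounds

## 1 Introduction

Partitioned solvers for thermal fluid structure interaction commonly use the Dirichlet–Neumann iteration. The fluid code receives a wall temperature and returns a heat flux, from which the structure code computes a new temperature. If space is kept continuous, the speed of this process is governed by the materials, the geometry and the time step; see Henshaw and Chand [9] and, for waveform relaxation, [3]. Fluid meshes, however, contain very thin cells.

Monge and Birken [11] studied their effect for a 1D coupling of finite volumes and finite elements. With $r$ the quotient of the mesh widths and $\lambda_1,\lambda_2$ the conductivities, they obtained the rate $r\lambda_1/\lambda_2$ in the spatial limit. They also used their formula as an estimator on an unstructured 2D mesh, and left the multidimensional analysis for high aspect ratios open.

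In 1D, the factor $r$ depends on how the fluxes are matched. The interface rows in [11] are each divided by their own mesh width before being added, which multiplies the iteration matrix by $r$. Görtz and Birken [8] later proved that the rate for two steady 1D problems is independent of the meshes. Birken and Kotarsky [4] found that 1D waveform relaxation is essentially mesh independent at large CFL numbers. Neither result says what thin cells can do in several dimensions.

There, domain decomposition theory bounds the rate by means of a discrete extension theorem, whose constant depends on shape regularity [15]. It is also known that flat cells can lock a finite element space and destroy its accuracy [1, 12, 13]. Our examples exploit this locking. We know of no earlier work that finds the sharp dependence of the extension constant, or of the rate, on the aspect ratio.

Here we find it for the model problem on two unit squares or cubes with a conservative flux balance. Let the structure mesh be quasi-uniform of width $h\le1/4$. Let the matching fluid mesh have cells of diameter at most $h$ and aspect ratio at most $r$, with at most $N$ cells at each interface node, where $r\ge1200$ and $60\le N\le\infty$. Assume that both diffusion lengths are at least $\min\{1,rh\}$. This covers the limit $\Delta t\to\infty$, and also the limit $h\to0$ at fixed $r$ and $\Delta t$ taken in [11]. Up to absolute constants, the worst rate is

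$$
\beta+G\,\frac{\lambda_1}{\lambda_2},\qquad
G=\begin{cases} r&\text{in 2D},\\[2pt] \min\{r^{4/3}\nu^{2/3},\ r\nu/h\}&\text{in 3D},\end{cases}\qquad \nu=\min\{N,r\},
$$

where $\beta$ is the semidiscrete rate. Thus linear growth in $r$ is exactly the worst case in 2D, and it fails as an upper bound in 3D.

The 2D upper bound does not follow from the standard interpolation estimate, which loses $r^2$ in the energy. Instead we bend the mesh until the interface is convex, and extend the data with Floater's mean value weights [6]. The extension is a saddle surface. That saddle surfaces over strictly convex planar domains obey gradient bounds without any ellipticity constant is an idea going back to Bernstein and Radó; see [7, Chapter 12]. We prove a weighted $L^2$ bound of this kind from the very weak form of the Hessian determinant [10].

Section 2 sets up the model problem and the estimates needed in both dimensions. Sections 3 and 4 treat the 2D and 3D cases. Section 5 draws consequences for extension operators, small time steps and relaxation.

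## 2 The Model Problem and Its Discretization

### 2.1 Coupled Heat Equations

Let $d\in\{2,3\}$. We write points as $(x,y)$ with $x\in(0,1)^{d-1}$. The fluid occupies $\Omega_1=\{0<y<1\}$, the structure occupies $\Omega_2=\{-1<y<0\}$, and $\Gamma=\{y=0\}$. The equations are

$$
\begin{aligned}
\alpha_m\partial_tu_m-\lambda_m\Delta u_m&=0\ \text{ in }\Omega_m,& u_m&=0\ \text{ on }\partial\Omega_m\setminus\Gamma,\\
u_1&=u_2\ \text{ on }\Gamma,&\lambda_1\partial_yu_1&=\lambda_2\partial_yu_2\ \text{ on }\Gamma,
\end{aligned}
$$

with constants $\alpha_m,\lambda_m>0$. An implicit Euler step has the diffusion lengths $\ell_m=(\lambda_m\Delta t/\alpha_m)^{1/2}$.

Throughout, $\|\cdot\|$ is the $L^2$ norm and $\|v\|_\ell^2=\|\nabla v\|^2+\ell^{-2}\|v\|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.2 Semidiscrete Analysis

Let $\phi_k$, $k\in\{1,2,\dots\}^{d-1}$, be the orthonormal sine basis on $\Gamma$, with frequencies $\omega_k=\pi|k|$. For $g=\sum g_k\phi_k\in H_0^1(\Gamma)$ put

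$$
|g|_{1/2}^2=\sum\omega_kg_k^2,\qquad E_\ell(g)=|g|_{1/2}^2+\ell^{-1}\|g\|^2 .
$$

Then $\|g\|^2\le|g|_{1/2}^2\le\|g\|\,\|\nabla g\|$. Among the extensions of $g$ to $\Omega_m$ that vanish on the outer boundary, $\|\cdot\|_\ell$ is minimized by

$$
F_\ell g=\sum g_k\phi_k(x)\frac{\sinh(\mu_k(1-|y|))}{\sinh\mu_k},\qquad \mu_k=(\omega_k^2+\ell^{-2})^{1/2}.
$$

Orthogonality gives

$$
\|F_\ell g\|_\ell^2=\sum\mu_k\coth(\mu_k)\,g_k^2\asymp E_\ell(g),\qquad |F_\ell g|_{H^2}^2\lesssim\sum\mu_k^3g_k^2. \tag{1}
$$

The semidiscrete 1D rate [9, 11] is

$$
\beta=\frac{\lambda_1}{\lambda_2}\,\frac{\ell_1^{-1}\coth(\ell_1^{-1})}{\ell_2^{-1}\coth(\ell_2^{-1})}\asymp\frac{\lambda_1}{\lambda_2}\,\frac{1+\ell_1^{-1}}{1+\ell_2^{-1}}. \tag{2}
$$

### 2.3 Space Discretization

For a simplex $T$, let $h_T$ be its diameter and $w_T$ its smallest height. We fix

$$
0<h\le\tfrac14,\qquad r\ge1200,\qquad 60\le N\le\infty. \tag{3}
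$$

The class $\mathcal M(h,r,N)$ consists of all pairs of conforming simplicial meshes $\mathcal T_1,\mathcal T_2$ of $\Omega_1,\Omega_2$ that induce the same mesh on $\Gamma$ and satisfy:

- $h_T\le h$ and $w_T\ge h/20$ for $T\in\mathcal T_2$;
- $h_T\le h$ and $h_T/w_T\le r$ for $T\in\mathcal T_1$;
- every interface node belongs to at most $N$ cells of $\mathcal T_1$.

Our examples will even satisfy $w_T\ge h/r$. The results therefore also hold if $r$ bounds the quotient of the structure width and the thinnest fluid cell, in the spirit of [11].

Let $V_m$ be the continuous piecewise linear functions on $\mathcal T_m$ that vanish on the outer boundary, and let $V_\Gamma$ be their common trace space. On $\Omega_2$ we use the Galerkin method. On $\Omega_1$ we use finite volumes on the barycentric dual mesh, with fluxes computed from the piecewise linear gradient. The flux passed to the structure closes the heat balance of the control volumes on $\Gamma$.

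This is the box method [2], and its stiffness matrix equals the finite element one, including the interface rows. Indeed, by the divergence theorem, the outer normal of the control volume of a node $z$ has integral $-|T|\nabla\varphi_z$ over the part of its boundary inside $T$. Here $\varphi_z$ is the hat function. The mass matrix is lumped, so its quadratic form lies between $\|v\|^2$ and $(d+2)\|v\|^2$.

### 2.4 Dirichlet–Neumann Iteration

We prescribe Dirichlet data for $\Omega_1$ and Neumann data for $\Omega_2$. As in [11], eliminating the interior unknowns gives the iteration matrix $\Sigma=-(\mathbf S^{(2)})^{-1}\mathbf S^{(1)}$, where $\mathbf S^{(m)}$ is the Schur complement of the implicit Euler matrix on $\Omega_m$. Both Schur complements are symmetric positive definite. With $S_m(g)=g^T\mathbf S^{(m)}g/(\lambda_m\Delta t)$, the convergence rate is

$$
\rho(\Sigma)=\frac{\lambda_1}{\lambda_2}\max_{0\ne g\in V_\Gamma}\frac{S_1(g)}{S_2(g)},\qquad
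S_m(g)\asymp\min_{v\in V_m,\ v|_\Gamma=g}\|v\|_{\ell_m}^2. \tag{4}
$$

We set $R=rh$ and $\delta=\min\{1,R\}$, so that $\delta\ge h$. The time step is called *large* if

$$
\ell_1\ge\delta\quad\text{and}\quad\ell_2\ge\delta. \tag{5}
$$

### 2.5 Basic Estimates

We use two standard results. First, on any simplex of dimension at most three, the nodal interpolant $I$ satisfies [5, Theorem 3.1.5]

$$
\|v-Iv\|_{L^2(T)}\lesssim h_T^2|v|_{H^2(T)},\qquad
\|\nabla(v-Iv)\|_{L^2(T)}\lesssim\frac{h_T^2}{w_T}|v|_{H^2(T)}. \tag{6}
$$

On $\mathcal T_1$ we have $h_T^2/w_T\le R$. Second, on the shape regular mesh $\mathcal T_2$, the Scott–Zhang interpolant $v_h$ of $v\in H^1(\Omega_2)$ preserves piecewise linear boundary values and satisfies $\|v-v_h\|+h\|\nabla v_h\|\lesssim h\|\nabla v\|$ [14].

**The Schur complements.** For $g\in V_\Gamma$,

$$
S_m(g)\gtrsim E_{\ell_m}(g),\qquad
S_2(g)\lesssim E_{\ell_2}(g)\ \text{ if }\ell_2\ge h,\qquad
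S_2(g)\lesssim\Big(\frac1h+\frac h{\ell_2^2}\Big)\|g\|^2. \tag{7}
$$

The first estimate follows from (1). For the second, use the Scott–Zhang interpolant of $F_{\ell_2}g$. For the third, extend $g$ by zero nodal values.

If $v_h$ is the Scott–Zhang interpolant of $F_\infty g$, then summing over the cells of $\mathcal T_2$ with a face on $\Gamma$ gives

$$
h\|\nabla g\|^2\lesssim\|\nabla v_h\|^2\lesssim|g|_{1/2}^2. \tag{8}
$$

The interpolant $g^0$ of the lowest sine mode has $\|g^0\|\asymp|g^0|_{1/2}\asymp1$. By (2), (4) and (7), every mesh pair in the class therefore satisfies

$$
\rho(\Sigma)\gtrsim\beta\qquad\text{if }\ell_2\ge h. \tag{9}
$$

In the other direction, (7) bounds $S_2(g)$ from below by multiples of both $|g|_{1/2}^2$ and $(1+\ell_2^{-1})\|g\|^2$. Hence

$$
S_1(g)\lesssim G|g|_{1/2}^2+\ell_1^{-1}\|g\|^2\ \text{ for all }g\in V_\Gamma
\quad\Longrightarrow\quad \rho(\Sigma)\lesssim\beta+G\frac{\lambda_1}{\lambda_2}. \tag{10}
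$$

**Low frequencies.** Assume (5), and let $g\in V_\Gamma$ and $1\le K\le1/h$. Put

$$
g^K=\sum_{\omega_k\le K}g_k\phi_k,\qquad v^K=IF_{\ell_1}g^K\in V_1,\qquad \tilde g=g-Ig^K\in V_\Gamma.
$$

By (1), (6) and $\ell_1\ge h$,

$$
\|v^K\|_{\ell_1}^2\lesssim\sum_{\omega_k\le K}(\mu_k+R^2\mu_k^3)g_k^2.
$$

We have $R^2\mu_k^3\lesssim R^2\omega_k^3+\ell_1^{-1}$, because (5) gives either $\ell_1\ge R$ or $\ell_1^{-1}\le1\le\omega_k$. Thus

$$
\|v^K\|_{\ell_1}^2\lesssim E_{\ell_1}(g)+R^2K^2|g|_{1/2}^2,\qquad v^K=0\ \text{ if }K=1. \tag{11}
$$

By (6) on $\Gamma$, the remainder satisfies

$$
\|\tilde g\|^2\lesssim(K^{-1}+h^4K^3)|g|_{1/2}^2\lesssim K^{-1}|g|_{1/2}^2. \tag{12}
$$

For $d=2$ we also have $\|\tilde g'\|\le2\|g'\|$, since neither truncation of the sine series nor 1D interpolation increases the $H^1$ seminorm.

**A bisected simplex.** Both examples rest on the following observation. Let a simplex $T$ be bisected at the midpoint $Q$ of an edge $P^-P^+$. Let $u$ be continuous on $T$ and affine on each half, and put $\kappa=u(P^-)-2u(Q)+u(P^+)$.

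Let $\zeta$ be the affine function that equals $\pm1$ at $P^\pm$ and zero at the other vertices of $T$. Then $u-\frac\kappa2|\zeta|$ is affine. The halves have equal volume, so $\nabla|\zeta|$ has mean zero. Therefore

$$
\|\nabla u\|_{L^2(T)}^2\ge\tfrac14\kappa^2|T|\,|\nabla\zeta|^2. \tag{13}
$$

In the examples we use the parameters

$$
M=4\lceil1/h\rceil\ge16,\qquad H=1/M\in[h/5,h/4],\qquad n=\lfloor r/1200\rfloor\asymp r.
$$

## 3 Two-Dimensional Convergence Analysis

The main step is to show that, on any mesh in the class, every $g\in V_\Gamma$ has an extension $v\in V_1$ with

$$
\|v\|_\delta^2\lesssim R\|g'\|^2+R^{-1}\|g\|^2. \tag{14}
$$

### 3.1 An Energy Identity

Let $U$ be continuous and piecewise linear on an arbitrary triangulation of a convex polygon $\Pi$. In polar coordinates $(\varrho,\theta)$ about a node $z$, we have $U=U(z)+\varrho f_z(\theta)$ for small $\varrho$. Define

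$$
J_z=\int\big((f_z')^2-f_z^2\big)\,d\theta,
$$

where the integral runs over the directions pointing into $\Pi$. Write $p^\perp=(-p_2,p_1)$, and let $\partial_s$ and $\partial_{\mathbf n}$ be the counterclockwise tangential and the outer normal derivative. We claim that for every smooth $\psi$,

$$
\int_\Pi(\nabla U)^\perp\cdot D^2\psi\,(\nabla U)^\perp
=\int_{\partial\Pi}(\partial_sU)^2\,\partial_{\mathbf n}\psi\,ds+\sum_z\psi(z)J_z. \tag{15}
$$

On a triangle $T$, the vector $p=\nabla U$ is constant. By the divergence theorem, the contribution of $T$ to the left side is

$$
\int_{\partial T}(p^\perp\cdot\mathbf n)(p^\perp\cdot\nabla\psi)\,ds
=\int_{\partial T}\Big((\partial_sU)^2\partial_{\mathbf n}\psi-\partial_sU\,\partial_{\mathbf n}U\,\partial_s\psi\Big)ds .
$$

The first term cancels across interior edges. The second can be integrated exactly along each edge.

Suppose that $T$ occupies the angles $\theta_1<\theta<\theta_2$ at its vertex $z$. Then $\partial_sU\,\partial_{\mathbf n}U$ equals $-f_zf_z'(\theta_1)$ on the edge leaving $z$, and $-f_zf_z'(\theta_2)$ on the edge arriving at $z$. Since $f_z''=-f_z$ within $T$, the coefficient of $\psi(z)$ is

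$$
\big[f_zf_z'\big]_{\theta_1}^{\theta_2}=\int_{\theta_1}^{\theta_2}\big((f_z')^2-f_z^2\big)\,d\theta .
$$

Summing over the triangles proves (15).

Given boundary values, we now choose the interior nodal values so that

$$
\int_0^{2\pi}f_z\,d\theta=0\qquad\text{at every interior node }z. \tag{16}
$$

This is the mean value extension of [6]. Since hat functions are nonnegative, (16) has the form $\sum_{z'}c_{zz'}(U(z')-U(z))=0$, with a positive coefficient for every neighbor $z'$. By the discrete maximum principle, this system has a unique solution.

Wirtinger's inequality for periodic functions of mean zero now gives $J_z\ge0$ at every interior node. We also have $J_z\ge0$ at a boundary node if $U$ vanishes on both adjacent boundary edges. In that case $f_z$ vanishes at both ends of an interval of length at most $\pi$. Neither fact depends on the shapes of the triangles.

### 3.2 Bending the Mesh

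To control the full gradient through (15), we need a strictly concave weight that vanishes at the interface nodes. This is impossible while those nodes are collinear, so we move them onto a parabola. Let

$$
b(x)=x(1-x),\qquad \varepsilon=\frac1{100R},\qquad
\eta=\begin{cases}\varepsilon,&R\ge1,\\0,&R<1,\end{cases}
$$

and define

$$
\varphi(x,y)=y-\varepsilon b(x)+\eta b(x)y,\qquad \Phi(x,y)=(x,I\varphi(x,y)).
$$

The Hessian of $\varphi$ has norm at most $3\varepsilon$. If we expand $\varphi$ to first order about any point of a cell $T$, the remainder at each vertex is at most $\frac32\varepsilon h_T^2$. The three barycentric coordinates have gradients of length at most $1/w_T$. Hence $\xi=I\varphi-\varphi$ satisfies

$$
|\xi|\le\tfrac32\varepsilon h^2,\qquad|\nabla\xi|\le\tfrac92\varepsilon R=0.045.
$$

Since $\eta\le0.01$, it follows that

$$
|\partial_xI\varphi+\varepsilon b'|\le0.1,\qquad|\partial_yI\varphi-1|\le0.1. \tag{17}
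$$

In particular, $I\varphi$ is strictly increasing on vertical lines. So $\Phi$ is a homeomorphism and maps $\mathcal T_1$ to a triangulation.

Consider the convex polygon

$$
\Pi=\{(X,Y):\ 0\le X\le1,\ I\varphi(X,0)\le Y\le1\}.
$$

Its lower boundary is inscribed in the parabola $Y=-\varepsilon b(X)$. If $R\ge1$, then $\Pi$ is the image of $\Phi$. If $R<1$, the remaining part of $\Pi$ is a convex polygon, whose vertices are the images of the top nodes and lie on $Y=1-\varepsilon b(X)$. We triangulate that part by diagonals.

Let $U$ be the solution of (16) on $\Pi$ that equals $g(X)$ on the lower boundary and zero on the rest of $\partial\Pi$. We apply (15) with

$$
\tau=Y+\varepsilon b(X),\qquad\psi=R(1-e^{-\tau/R}).
$$

The weight $\psi$ is nonnegative on $\Pi$ and vanishes at all nodes of the lower boundary. At every other node, $J_z\ge0$. Computing $D^2\psi$, we obtain

$$
\int_\Pi e^{-\tau/R}\Big(\frac1R(U_X-\varepsilon b'U_Y)^2+2\varepsilon U_Y^2\Big)
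\le-\int_{\partial\Pi}(\partial_sU)^2\,\partial_{\mathbf n}\psi\,ds. \tag{18}
$$

Only the lower edges contribute to the right side. Such an edge, with midpoint abscissa $X_c$, has slope $\sigma=-\varepsilon b'(X_c)$. On it,

$$
(\partial_sU)^2=\frac{(g')^2}{1+\sigma^2},\qquad
-\partial_{\mathbf n}\psi\,ds=e^{-\tau/R}\big(1+\sigma^2+2\varepsilon\sigma(X-X_c)\big)\,dX .
$$

Along the edge, $\tau$ is a nonnegative quadratic that vanishes at both ends, so it is even in $X-X_c$. The term containing $X-X_c$ therefore integrates to zero. Consequently the right side of (18) is at most $\|g'\|^2$.

We return to the original mesh. The function $u=U\circ\Phi$ is piecewise linear on $\mathcal T_1$, equals $g$ on $\Gamma$ and vanishes for $x\in\{0,1\}$. By (17), the Jacobian of $\Phi$ lies in $[0.9,1.1]$, and

$$
|\nabla u|^2\lesssim\big((U_X-\varepsilon b'U_Y)^2+U_Y^2\big)\circ\Phi .
$$

For $y\le\delta$ we have $\tau\circ\Phi=y(1+\eta b)+\xi\le2R$. Since $2\varepsilon=1/(50R)$, estimate (18) yields

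$$
\int_{\{0<y<\delta\}}|\nabla u|^2\lesssim R\|g'\|^2. \tag{19}
$$

### 3.3 The Upper Bound

If $R\ge1$, then $u$ also vanishes for $y=1$. In this case (14) holds with $v=u$, by (19) and Poincaré's inequality.

If $R<1$, fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Set $v=I(\chi(y/R)u)\in V_1$. Since $h\le R/2$, every cell on which $v\ne0$ lies in the closure of the strip $\Omega_R=\{0<y<R\}$. As $u$ is affine on each cell,

$$
|\chi(y/R)u|_{H^2(T)}\lesssim R^{-1}\|\nabla u\|_{L^2(T)}+R^{-2}\|u\|_{L^2(T)} .
$$

Thus (6) gives

$$
\|v\|_R^2\lesssim\|\nabla u\|_{L^2(\Omega_R)}^2+R^{-2}\|u\|_{L^2(\Omega_R)}^2.
$$

Integration in $y$ shows that $\|u\|_{L^2(\Omega_R)}^2\le2R\|g\|^2+2R^2\|\nabla u\|_{L^2(\Omega_R)}^2$. Together with (19), this proves (14).

Now assume (5) and take $K=1/\delta$ in (11). Then either $RK=1$ or $v^K=0$. We extend the remainder $\tilde g$ by (14) and add the result to $v^K$. Using (12), $RK\ge1$ and $\ell_1\ge\delta$, we find

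$$
S_1(g)\lesssim E_{\ell_1}(g)+rh\|g'\|^2. \tag{20}
$$

By (8), the hypothesis of (10) holds with $G=r$.

### 3.4 A Mesh That Attains the Bound

Divide $\Omega_2$ into squares of side $H$, and $\Omega_1$ into rectangles of width $H$ and height $H/n$. Cut each along a diagonal. Then bisect every triangle that has an edge on $\Gamma$ at the midpoint of that edge.

All diameters are at most $h$. The heights are at least $h/15$ in $\Omega_2$ and at least $h/(15n)\ge h/r$ in $\Omega_1$. An interface node belongs to at most six fluid cells. The pair therefore lies in $\mathcal M(h,r,N)$.

Let $g$ be one at the new midpoints and zero at the other interface nodes. Each of the $M$ bisected fluid triangles has $|\kappa|=2$, $|T|=H^2/(2n)$ and $|\nabla\zeta|\ge n/H$. By (13), every extension $u\in V_1$ of $g$ satisfies

$$
\|\nabla u\|^2\ge Mn/2\gtrsim r/h. \tag{21}
$$

On the other hand, $\|g\|\le1$, so (7) gives $S_2(g)\lesssim1/h$ for $\ell_2\ge h$. Hence $\rho(\Sigma)\gtrsim r\lambda_1/\lambda_2$. Together with (9) and Section 3.3, this proves the following result.

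**Theorem 1.** *Let $d=2$, let $h,r,N$ satisfy (3), and let the time step satisfy (5). Then*

$$
\sup_{\mathcal M(h,r,N)}\rho(\Sigma)\asymp\beta+r\,\frac{\lambda_1}{\lambda_2}.
$$

The extremal example is an ordinary boundary layer mesh whose wall edges have been split to fit a finer interface mesh. No other triangulation in the class is worse by more than a constant factor.

## 4 Three-Dimensional Convergence Analysis

In 3D, many thin cells can share one edge, and their contributions (13) add up. We put

$$
\nu=\min\{N,r\},\qquad L=\min\{(r/\nu)^{1/3},\,1/h\},\qquad G=r\nu L.
$$

The slowly converging mode in our example will have a wavelength of order $Lh$.

### 4.1 The Upper Bound

Let $z$ be an interface node. Every fluid cell satisfies $|T|/w_T^2\le h_T^2/w_T\le rh$. If $T$ contains $z$, then also $w_T^{-2}\le r^2|p-z|^{-2}$ for all $p\in T$. These cells have disjoint interiors and lie in the ball of radius $h$ about $z$. Therefore

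$$
\sum_{T\ni z}\frac{|T|}{w_T^2}\le\min\{Nrh,\ 4\pi r^2h\}\lesssim r\nu h .
$$

Assume (5) and take $K=1/(Lh)$ in (11). Let $v\in V_1$ extend $\tilde g$ by zero nodal values. Since $\ell_1\ge h\ge w_T$, the last estimate and (12) give

$$
\|v\|_{\ell_1}^2\lesssim r\nu h\sum_z\tilde g(z)^2\lesssim\frac{r\nu}h\|\tilde g\|^2\lesssim G|g|_{1/2}^2 .
$$

If $K=1$, then $v^K=0$. Otherwise $L^3=r/\nu$, and so $R^2K^2=r^2/L^2=G$. In both cases, the extension $v^K+v$ verifies the hypothesis of (10).

### 4.2 Construction of the Mesh

We start from the lattice of nodes $H(i_1,i_2,j)$ in both domains. A node is called even or odd according to the parity of $i_1+i_2+j$. Split every cube into the four corner tetrahedra at its even vertices and the regular tetrahedron spanned by its odd vertices. This mesh is conforming, because each square face is cut along the diagonal between its odd vertices. All heights are at least $H/\sqrt3$. On $\Omega_2$ we keep this mesh.

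Every even node $Q$ in the interior of $\Omega_1$ is the center of an octahedron made of eight corner tetrahedra. For $a=1,2,3$, put $P^\pm=Q\pm H\mathbf e_a$ and choose $A,B$ as follows.

| $a$ | $A-Q$ | $B-Q$ |
|---|---|---|
| 1 | $H\mathbf e_2$ | $H\mathbf e_3$ |
| 2 | $H\mathbf e_1$ | $-H\mathbf e_3$ |
| 3 | $-H\mathbf e_1$ | $-H\mathbf e_2$ |

Each tetrahedron $P^-P^+AB$ is the union of two corner tetrahedra, and the three pairs are disjoint. We remesh each pair without changing the triangulation of its boundary.

The number of thin cells depends on the layer $j$ of $Q$. Set

$$
m_1=\max\{1,\lfloor\nu/1200\rfloor\},\qquad m_j=n\quad(j\ge2).
$$

Then $m_1\asymp\nu$ and $m_1\le n$. Write $m=m_j$, and use orthonormal coordinates $(p_1,p_2,p_3)$ in which $Q=0$, $P^\pm=(\pm H,0,0)$, $A=(0,H,0)$ and $B=(0,0,H)$.

1. Insert the points
$$B_i=H\Big(0,\ \frac13-\frac i{6n},\ \frac16+\frac i{6n}\Big),\qquad 0\le i\le m.$$
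Divide the triangle $QAB$ into $QAB_0$, $QB_mB$, $AB_mB$ and, for $0\le i<m$, the triangles $QB_iB_{i+1}$ and $AB_iB_{i+1}$. The first three have area at least $H^2/12$. The others have area $H^2/(24n)$.

2. Join each of these triangles to $P^-$ and to $P^+$.

3. The two cells over $QB_iB_{i+1}$ form the tetrahedron $P^-P^+B_iB_{i+1}$, of volume $H^3/(36n)$. Its boundary consists of six mesh triangles. Replace the two cells by the six cones over these triangles with apex
$$Z_i=\tfrac15(2P^-+P^++B_i+B_{i+1}).$$

The result is a conforming mesh $\mathcal T_1$. Every cell has diameter at most $2H$ and volume at least $H^3/(360n)$. Its faces have area at most $2H^2$, so $w_T\ge H/(240n)\ge h/r$.

An interface node lies in at most 16 of the original fluid cells. It touches at most one remeshed octahedron, which has $j=1$ and contains $3(8m_1+6)$ new cells. The node therefore belongs to at most $58m_1\le N$ fluid cells, and the pair lies in $\mathcal M(h,r,N)$.

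### 4.3 The Lower Bound

We first show that the mesh penalizes second differences. The tetrahedron $T=P^-P^+B_iZ_i$ has volume $H^3/(180n)$ and is bisected at $Q$ into two cells. Its face $P^-P^+B_i$ has area at least $H^2/3$. Hence $Z_i$ is within distance $H/(20n)$ of the plane of that face.

With $\zeta$ as in (13), the function $\zeta-p_1/H$ vanishes on this plane and equals $1/5$ at $Z_i$. Since $\nabla p_1$ is parallel to the plane, $|\nabla\zeta|\ge4n/H$. Summing (13) over all these tetrahedra, we obtain for every $u\in V_1$

$$
\|\nabla u\|^2\ge\frac{nH}{45}\sum_{j=1}^{M-1}m_j\sum_{Q\in\mathcal E_j}\sum_{a=1}^3\kappa_a(Q)^2. \tag{22}
$$

Here $\mathcal E_j$ is the set of even interior nodes in layer $j$, and

$$
\kappa_a(Q)=u(Q-H\mathbf e_a)-2u(Q)+u(Q+H\mathbf e_a).
$$

Next we choose the interface data. Let

$$
J=\min\{\lceil4(n/m_1)^{1/3}\rceil,\ M/4\},\qquad\theta=\frac\pi M\Big\lfloor\frac MJ\Big\rfloor .
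$$

Then $J$ is an integer with $J\ge4$, $J\asymp L$ and $m_1J^3\le125n$. Moreover, $\theta\asymp1/J$ and $\theta\le\pi/4$. Let $g\in V_\Gamma$ have the nodal values

$$
g(i_1,i_2)=\sin(2\theta i_1)\sin(\theta i_2).
$$

The two frequencies are different so that $\kappa_2-\kappa_1$ detects this mode.

For an arbitrary extension $u\in V_1$ of $g$, define

$$
c_j=M^{-2}\sum_{i_1+i_2+j\ \mathrm{odd}}u(Hi_1,Hi_2,Hj)\,g(i_1,i_2),\qquad c_j''=c_{j-1}-2c_j+c_{j+1},
$$

where $1\le i_1,i_2\le M-1$. The sum of $g^2$ over all interface nodes is $M^2/4$. Also $\sum_{i=1}^{M-1}(-1)^i\sin^2(\theta i)=0$, because $M$ is even and $\theta$ is a multiple of $\pi/M$ in $(0,\pi/4]$. The even and odd nodes thus contribute equally, and $c_0=1/8$.

Both $u$ and $g$ vanish on the side walls, so we may shift the summation indices. Regarding $g$ as independent of $j$, we get

$$
\begin{aligned}
\sum_{Q\in\mathcal E_j}(\kappa_2-\kappa_1)(Q)\,g(Q)&=2M^2(\cos\theta-\cos2\theta)\,c_j,\\
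\sum_{Q\in\mathcal E_j}(\kappa_3-\kappa_2)(Q)\,g(Q)&=M^2\big(c_j''+2(1-\cos\theta)\,c_j\big).
\end{aligned}
$$

Both $\cos\theta-\cos2\theta$ and $1-\cos\theta$ are of order $J^{-2}$. The Cauchy–Schwarz inequality therefore gives

$$
\sum_{Q\in\mathcal E_j}\sum_{a=1}^3\kappa_a(Q)^2\gtrsim M^2\big(J^{-4}c_j^2+(c_j'')^2\big).
$$

Since $2J\le M-1$, inserting this into (22) yields

$$
\|\nabla u\|^2\gtrsim\frac nH\big(m_1(c_1'')^2+n\mathcal D\big),\qquad
\mathcal D=\sum_{j=2}^{2J}\big(J^{-4}c_j^2+(c_j'')^2\big). \tag{23}
$$

It remains to use the value of $c_0$. Let $\hat c_j$ be the affine sequence with $\hat c_1=c_1$ and $\hat c_2=c_2$. For $2\le j\le2J$,

$$
|c_j-\hat c_j|^2=\Big|\sum_{i=2}^{j-1}(j-i)c_i''\Big|^2\lesssim J^3\mathcal D .
$$

We square the identity $\hat c_0=2\hat c_j-\hat c_{2j}$ and average over $2\le j\le J$. This gives

$$
\hat c_0^2\lesssim J^{-1}\sum_{j=2}^{2J}c_j^2+J^3\mathcal D\lesssim J^3\mathcal D.
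$$

Since $c_1''+\hat c_0=c_0=1/8$, we conclude that $(c_1'')^2+J^3\mathcal D\gtrsim1$. With $n\gtrsim m_1J^3$, estimate (23) becomes

$$
\|\nabla u\|^2\gtrsim\frac{nm_1}H\asymp\frac{r\nu}h. \tag{24}
$$

Finally, $\|g\|\le1$ and $\|\nabla g\|\lesssim\theta/H$, so $|g|_{1/2}^2\lesssim1/(Lh)$. Under (5) we have $\ell_2\ge\delta\ge Lh\ge h$, and (7) gives $S_2(g)\lesssim1/(Lh)$. Hence $\rho(\Sigma)\gtrsim r\nu L\,\lambda_1/\lambda_2$. Together with (9) and Section 4.1, this proves the following result.

**Theorem 2.** *Let $d=3$, let $h,r,N$ satisfy (3), and let the time step satisfy (5). With $\nu=\min\{N,r\}$,*

$$
\sup_{\mathcal M(h,r,N)}\rho(\Sigma)\asymp\beta+\min\Big\{r^{4/3}\nu^{2/3},\ \frac{r\nu}h\Big\}\frac{\lambda_1}{\lambda_2}.
$$

For $N\ge r$, the minimum equals $r^2$. For fixed $N$ and $h\le r^{-1/3}$, it is of order $r^{4/3}$. Limiting the number of cells at the interface nodes thus lowers the exponent, but on fine meshes it does not restore linear growth.

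## 5 Extension of the Analysis

We keep assumption (3), and let $G$ be the coefficient of $\lambda_1/\lambda_2$ in Theorem 1 or 2.

**Discrete extensions.** All estimates for $S_m$ remain valid for $\ell_1=\ell_2=\infty$. They then give the sharp constant in the finite element extension theorem for this class of meshes:

$$
\sup_{\mathcal M(h,r,N)}\ \max_{0\ne g\in V_\Gamma}\ \min_{v\in V_1,\ v|_\Gamma=g}\frac{\|\nabla v\|^2}{|g|_{1/2}^2}\asymp G .
$$

**Small time steps.** The scheme in [11] has no fluid mass at the interface nodes, and for this reason its rate tends to zero with $\Delta t$. Removing that mass here only decreases $S_1$, so our upper bounds persist. The lower bounds (21) and (24) persist as well, since they involve only the stiffness matrix and hold for every $\Delta t$.

Take $N=\infty$ and combine them with the last estimate in (7). With or without the interface mass, our examples satisfy

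$$
\rho(\Sigma)\gtrsim r^{d-1}\frac{\lambda_1\Delta t}{\lambda_2\Delta t+\alpha_2h^2}\qquad\text{for all }\Delta t>0.
$$

Once $r^{d-1}\lambda_1/\lambda_2$ exceeds an absolute constant, convergence on these meshes therefore requires

$$
\Delta t\lesssim\frac{\alpha_2h^2}{\lambda_1r^{d-1}}.
$$

**Relaxation.** Assume (5) and $rh\le1$. By (1) and (6), interpolating the extension of the lowest sine mode gives $S_1(g^0)\lesssim1+\ell_1^{-1}$. The smallest eigenvalue of $-\Sigma$ thus satisfies $\sigma_-\lesssim\beta$. On our examples, the largest satisfies $\sigma_+\gtrsim G\lambda_1/\lambda_2$. Hence, with an absolute constant $C$,

$$
\min_{\Theta\in\mathbb R}\rho\big((1-\Theta)\mathbf I+\Theta\Sigma\big)=\frac{\sigma_+-\sigma_-}{2+\sigma_++\sigma_-}\ge1-C\,\frac{(1+\beta)\lambda_2}{G\lambda_1}.
$$

A constant relaxation parameter can restore convergence. For fixed materials and time step, however, a fixed error reduction still takes at least of order $G$ iterations.

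## 6 Summary and Conclusions

For the model problem with matching simplicial meshes and large time steps in the sense of (5), we have determined the worst effect of the aspect ratio on the Dirichlet–Neumann iteration up to absolute constants. It is linear in 2D and quadratic in 3D. If the number of cells at an interface node is bounded and the mesh is fine, the 3D exponent is $4/3$.

The mesh independence known in 1D thus does not carry over to general meshes, even with a conservative flux balance. Linear growth in $r$, as proposed in [11], is the best possible general bound in 2D. In 3D it can underestimate the rate by a factor of order $r$.

The analysis is restricted to a flat interface and to the box method, and the constants have not been optimized. For time steps below the threshold (5), we have proved lower bounds only.
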